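# The Space Complexity of Contextual Gaussian Process Bandit Optimization under Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a Gaussian process (GP) bandit algorithm must remember when the payoffs have only a bounded $(1+\epsilon)$-th moment and random contexts determine the available inputs. Under Gaussian noise the posterior is a sufficient statistic, and space-efficient robust algorithms keep summaries of similar size. We show that heavy tails can force far larger summaries. To come within logarithmic factors of the minimax regret of a given problem, an algorithm may need $\tilde\Omega(\gamma_T^{(1+\epsilon)/(2\epsilon)})$ bits, where $\gamma_T$ is the maximum information gain. This can be as large as the whole history, and polynomially less memory causes polynomially more regret. We also give an algorithm for every kernel and context distribution, which stores its outliers and sketches the other payoffs in a tensor power of the feature space. It matches the lower bound up to logarithms when $1/\epsilon$ is an odd integer and, as in the hard instances, there are polynomially many deterministic policies. In general it loses at most a further factor $\gamma_T$ in memory and $\gamma_T^{2\epsilon}$ in regret.

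## 1 Introduction

GP bandit optimization searches for the maximum of an unknown function by fitting a surrogate model to noisy evaluations [21]. The surrogate also serves as the algorithm's memory. Under Gaussian noise, nothing is lost by replacing the data with the posterior. For a linear kernel in dimension $d$ this takes $O(d^2)$ numbers, and for a general kernel about $\gamma_T$ inducing points give an accurate approximation [5].

Heavy-tailed noise complicates this picture. The ATA-GP-UCB algorithm of Chowdhury and Gopalan [7] revisits all past payoffs and truncates them separately in each feature direction. Park and Lee [18] set out to reduce its time and space costs. Their CA-TGP-UCB truncates each payoff once, at an input-dependent threshold given by the $\ell_{1+\epsilon}$ norm of the regression weights. Their MoM-GP-UCB repeats each input and takes the median of logarithmically many posterior means. For linear bandits, Wang et al. [25] give a one-pass method that keeps $O(d^2)$ numbers. These works suggest a basic question: *can heavy-tailed observations be compressed to a summary of about the size of a posterior without increasing the regret?*

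We show that they cannot when contexts restrict the inputs, and we identify the size that is needed. Write
$$p=1+\epsilon,\qquad q=(1+\epsilon)/\epsilon .$$
The critical amount of memory is $\gamma_T^{q/2}$. This is $\gamma_T$ under finite variance and $\gamma_T^3$ at the value $\epsilon=0.2$ used in the experiments of [18]. The exponent is unbounded as $\epsilon\to0$.

The obstruction is that a small mean can be hidden entirely in payoffs too rare to be observed. Inputs that the kernel correlates only weakly then reveal nothing about one another. A feature space of dimension $d$ holds about $d^{q/2}$ such inputs, and a learner who does not control their order must track them separately.

Our contributions are the following.

- **Lower bound (Theorem 7).** For every $\epsilon\in(0,1]$ there are problems with a $d$-dimensional linear kernel on which every learner with $S$ bits exceeds the minimax regret by a factor $\tilde\Omega((d^{q/2}/S)^{1/(2q)})$. This holds even if the context distribution is known and computation is unlimited.
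- **Matching algorithm (Theorem 5).** For $1/\epsilon$ odd and polynomially many deterministic policies, $\tilde O(\gamma_T^{q/2})$ bits suffice to attain the minimax regret up to logarithms, for every kernel. The theorem covers all other cases with the losses stated in the abstract.
- **The role of contexts (Theorem 6).** With a fixed decision set, repeating inputs brings the memory down to $\tilde O(\gamma_T)$ bits for every $\epsilon$, with regret within $\tilde O(\gamma_T^{1/q})$ of minimax.

## 2 Related Work

Srinivas et al. [21] related the regret of GP bandits to $\gamma_T$, and Krause and Ong [12] introduced the contextual version. With Gaussian noise and a fixed decision set, the known $\tilde O(\sqrt{T\gamma_T})$ bounds are matched for general kernels by the lower bound of Ma and Scarlett [17].

Heavy-tailed bandits were introduced by Bubeck et al. [4] and studied for kernels in [7, 18]. The closest regret guarantee to ours is due to Tajdini, Scarlett and Jamieson [23]. Building on [6], they combine experimental design with a robust estimate for each arm, and obtain bounds that depend on the action set. Regression without a variance is studied in [22], and computationally efficient heavy-tailed linear bandits in [24, 25]. To our knowledge, this literature contains no memory lower bound.

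Multi-armed bandits can be played with a constant number of words [15], although memory matters when batches are limited [11, 16]. For parity learning, Raz [19] proved a lower bound quadratic in the dimension. Our lower bound adapts Shamir's hide-and-seek argument [20] and combines it with nearly orthogonal features, as used for misspecified models in [8]. The exponent $q/2$ also appears in the subspace sketch problem [14]. There the cost is that of storing a matrix, whereas here all features are free and only the payoffs must be remembered.

Our algorithm uses Lewis's change of density [13], which Woodruff and Yasuda [26] also used to pass between norms, and the sign sketch of [2]. Its input-dependent threshold and its median of linear estimates follow the approach of [18], but we use none of the bounds of that paper. Lemma 4 is a change-of-measure argument in the spirit of the constrained decision-estimation coefficient [9]. The induction on policy gaps follows [1].

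## 3 Problem Formulation

A *problem* consists of a finite input set $\mathcal X$, a nonzero kernel $k$ with reproducing kernel Hilbert space $\mathcal H$, and a distribution $\mathcal D$ over nonempty subsets of $\mathcal X$. The learner knows the problem, $\epsilon$, and the horizon $T\ge4$. In round $t$ it receives an independent context $C_t\sim\mathcal D$, selects $x_t\in C_t$, and observes $y_t=f(x_t)+\eta_t$. A singleton context represents an observation that the learner did not choose. A point mass $\mathcal D$ gives the non-contextual setting.

**Assumption 1 (Boundedness).** *$k(x,x)\le1$ for all $x$, and $\|f\|_{\mathcal H}\le1$.*

**Assumption 2 (Heavy-tailed noise).** *Given $x_t$, the noise $\eta_t$ is drawn independently from an unknown law that may depend on $x_t$. It satisfies $\mathbb E[\eta_t\mid x_t]=0$ and $\mathbb E[|\eta_t|^{p}\mid x_t]\le1$.*

The cumulative regret is $\mathcal R_T=\sum_{t\le T}(\max_{x\in C_t}f(x)-f(x_t))$. The minimax regret of the problem is $R_T^*=\inf\sup\mathbb E[\mathcal R_T]$. The infimum is over all learners, with no limit on memory. The supremum is over all $f$ and noise laws satisfying the assumptions.

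An *$S$-bit learner* carries only a state $M_t\in\{0,1\}^S$ between rounds. It chooses $x_t$ from $(M_{t-1},C_t)$ and forms $M_t$ from $(M_{t-1},C_t,y_t)$. Both maps may depend arbitrarily on $t$, $T$, the problem, and a random seed. Computation within a round is not charged.

A *policy* assigns to each context a distribution on its elements. We identify a policy $\pi$ with the distribution of inputs that it induces, and write
$$\pi(g)=\mathbb E_{x\sim\pi}\,g(x),\qquad \mathrm{gap}_g(\pi)=\max_{\pi'}\pi'(g)-\pi(g).$$
Every policy is a mixture of the deterministic policies, which form a finite set $\Pi$. Singleton contexts do not increase $|\Pi|$.

Constants $c,C$ and those in $O(\cdot)$ depend only on $\epsilon$. The notations $\tilde O,\tilde\Omega$ hide powers of $\ln(T|\mathcal X|)$.

## 4 Algorithms

**Definition 1 (Maximum information gain [21]).** $\gamma_T=\max_{x_1,\dots,x_T\in\mathcal X}\frac12\ln\det\big(I+[k(x_i,x_j)]_{i,j}\big)$. *We set $m=\lceil9\gamma_T\rceil$.*

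For a distribution $\mu$ on $\mathcal X$, define a norm on $\mathcal H$ and its dual by
$$\|g\|_\mu=\max\{\|g\|_{\mathcal H},\,T^{1/q}\|g\|_{L_q(\mu)}\},\qquad \|L\|_{\mu,*}=\max_{\|g\|_\mu\le1}L(g).$$
The dual norm is small when $L$ is close to a weighted average whose weights have small $L_{1+\epsilon}$ norm. It is an optimized counterpart of the weight norm used in [18].

**Keep-and-sketch summary.** The first algorithm compresses $n$ samples from $\mu$ so that any linear functional of $f$ can be estimated afterwards. Fix an even integer $r\in[2,q]$ and put
$$W=m^{r/2},\qquad D=m^{(q-r)/(2q)} .$$

Let $\phi(x)=k(x,\cdot)$. Let $V\subset\mathcal H$ be spanned by the eigenvectors of $\mathbb E_\mu[\phi\otimes\phi]$ with eigenvalue above $1/T$. By Lemma 11, $m_0=\dim V\le m$. If $m_0=0$, nothing is stored and every estimate is zero. Otherwise Lemma 8 gives a basis $\varphi=(\varphi_1,\dots,\varphi_{m_0})$ of $V$ for which, with $F=|\varphi|$ and $u=\varphi/F$,
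$$\lambda:=F^q\mu\ \text{ is a probability measure},\qquad \int uu^\top d\lambda=I/m_0. \tag{1}$$
Here $|\cdot|$ is the Euclidean norm, and $u=0$ where $F=0$.

Next we form regularized tensor features and subtract their linear part:
$$v=u^{\otimes(r-1)},\quad \Gamma=\int vv^\top d\lambda+\frac IW,\quad \psi=\Gamma^{-1/2}v,\quad A=m_0\!\int\psi u^\top d\lambda,\quad \psi^\perp=\psi-Au. \tag{2}$$

> **Algorithm 1** Keep-and-sketch summary
>
> **Input:** $\mu$, $n$, $r$
>
> **Initialization:** Set $\tau=(n/W)^{1/p}$, $Z_1=0$, $Z_2=0$, and start an empty list. Draw a matrix $G$ with $W$ rows and independent uniform entries $\pm W^{-1/2}$.
>
> **For** $t=1,\dots,n$:
> 1. Observe $(x_t,y_t)$ and set $Y_t=F(x_t)^{q-1}y_t$.
> 2. If $|Y_t|>\tau$, append $(x_t,Y_t)$ to the list.
> 3. Otherwise add $Y_tu(x_t)/n$ to $Z_1$ and $Y_tG\psi^\perp(x_t)/n$ to $Z_2$.
>
> If the list exceeds $64W$ entries or some $|Y_t|>64n$, abort and let every estimate be zero.

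The observations that a truncation method would discard are the ones stored individually.

**Lemma 3 (Confidence interval of Algorithm 1).** *Suppose that Assumptions 1 and 2 hold, $n\le T$, and the inputs are i.i.d. from $\mu$. The summary can be kept in $O(m^{r/2}\ln(T|\mathcal X|))$ bits. For each linear functional $L$ with $\|L\|_{\mu,*}\le1$, it determines an estimate $\hat L$ satisfying*
$$\mathbb P\big\{|\hat L-L(f)|\le200\,D\,(T/n)^{1/q}\big\}\ge3/4 .$$

*Proof sketch.* The ideal estimate is an average of the $Y_t$ with weights $\langle\theta,u(x_t)\rangle^{r-1}$, where $\theta$ depends on $L$. These weights are linear in $\psi$, with a coefficient vector of squared length $O(m^{r/2-1})$. Once the outliers and the linear part are removed, the vector being sketched has expected squared length $O((W/n)^{2/q})$. Hence $W$ random projections suffice, although $\psi$ may have $m^{r-1}$ coordinates. Appendix A.1 gives the complete proof. □

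**Phased learner.** The next lemma extracts an exploration policy from any learner with small worst-case regret. It lets us compete with $R_T^*$ without a formula for it.

**Lemma 4 (Exploration policy).** *Let $\Delta>R_T^*/T$ and $\|h\|_{\mathcal H}\le1/2$. There is a policy $\pi$ with $\mathrm{gap}_h(\pi)\le\Delta$ and*
$$\|\pi'-\pi\|_{\pi,*}\le8\big(7\Delta+\mathrm{gap}_h(\pi')\big)\quad\text{for every policy }\pi'.$$

Given $\pi$, take $\mu=\pi$ and write $g_V$ for the orthogonal projection of $g$ onto $V$. Let $\mathcal L(\pi)$ be the smaller of two families of functionals:

1. The nonzero functionals $\pi'-\pi$ with $\pi'\in\Pi$, scaled to dual norm one.
2. The functionals $g\mapsto L(g_V)/2$, where $L$ ranges over a $\frac12$-net, of size at most $5^m$, of the dual unit sphere of $(V,\|\cdot\|_\pi)$.

> **Algorithm 2** Phased keep-and-sketch
>
> **Input:** the problem, $T$, $r$
>
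> **Initialization:** Set $\Delta=2R_T^*/T$, $\hat f_0=0$, $\kappa_j=200D(T/2^j)^{1/q}$, and
> $$\ell=\big\lceil8\min\{\ln|\Pi|,\,m\ln5\}+16\ln T\big\rceil .$$
> **For** $j=1,2,\dots$ until round $T$:
> 1. Let $\pi_j$ be the policy of Lemma 4 for $h=\hat f_{j-1}/(800\kappa_j)$.
> 2. Play $\pi_j$ for $\ell$ blocks of $2^j$ rounds, running an independent copy of Algorithm 1 on each block.
> 3. For each $L\in\mathcal L(\pi_j)$, let $\tilde L$ be the median of the $\ell$ estimates.
> 4. Choose $\hat f_j$ with $\|\hat f_j\|_{\mathcal H}\le1$ and $|L(\hat f_j)-\tilde L|\le\kappa_j$ for all these $L$. If none exists, set $\hat f_j=0$.

**Theorem 5 (Regret and memory of Algorithm 2).** *Suppose that Assumptions 1 and 2 hold. For every problem, every $\epsilon\in(0,1]$ and every even $r\in[2,q]$, Algorithm 2 is an $S$-bit learner with*
$$S=O\big(\ell\,m^{r/2}\ln T\,\ln(T|\mathcal X|)\big),\qquad \mathbb E[\mathcal R_T]\le C\,\ell^{1/q}\,m^{\frac{q-r}{2q}}\,R_T^* .$$

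The proofs of Lemma 4 and Theorem 5 are in Appendix A. When $1/\epsilon$ is odd, $q$ is even and we take $r=q$. If also $\ln|\Pi|=\tilde O(1)$, the regret is $\tilde O(R_T^*)$ with $\tilde O(m^{q/2})$ bits. In general we take $r=2\lfloor q/2\rfloor$ and use $\ell=\tilde O(m)$. This gives regret $\tilde O(m^{2/q}R_T^*)$ with $\tilde O(m^{q/2+1})$ bits.

**Computational complexity of Algorithm 2.** The state consists only of the summaries. Policies, bases and estimates are recomputed from them by fixed rules. The analysis needs only four-wise independent entries in $G$, so the seed for $G$ could be stored within the same bound. The theorem concerns memory, and we do not claim that $\pi_j$ can be computed efficiently.

**Repeating inputs.** With a fixed decision set, the learner can repeat an input as MoM-GP-UCB does. It can then test one input at a time and forget every test that agrees with its current estimate.

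**Theorem 6 (Fixed decision set).** *Suppose that Assumptions 1 and 2 hold and $\mathcal D$ is a point mass. For every kernel and every $\epsilon\in(0,1]$, some learner with $\tilde O(m)$ bits satisfies $\mathbb E[\mathcal R_T]\le\tilde O(m^{1/q})\,R_T^*$.*

The proof is in Appendix B.

## 5 Lower Bound

**Theorem 7 (Memory lower bound).** *For every $\epsilon\in(0,1]$ there are $c,d_0>0$ with the following property. Let $d\ge d_0$ and $1\le S\le d^{q/2}/100$ be integers. There is a problem with the linear kernel on a subset of the unit ball of $\mathbb R^d$, with $|\mathcal X|\le2d^{q/2}$ and $|\Pi|\le d^{q/2}$, such that for every $T\ge d^{q/2}$, every $S$-bit learner has*
$$\sup\mathbb E[\mathcal R_T]\ \ge\ \frac{c}{(\ln T)^{3/2}}\left(\frac{d^{q/2}}{S}\right)^{\frac1{2q}}R_T^* .$$

*Proof sketch.* Half of the rounds show a random one of $N$ nearly orthogonal inputs. In the other half, the learner must choose among scaled copies of them. Each of the $N$ inputs produces occasional spikes, and the signs are biased at one unknown input. The small means that linearity imposes elsewhere are carried by events that are unlikely ever to occur.

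Split time into $K$ blocks, each containing about one spike per input. The state conveys $O(S)$ units of information per block, shared among $N$ hypotheses. The learner therefore fails when $KS\ll N$, whereas an unrestricted learner needs only polylogarithmically many blocks. Appendix C gives the complete proof. □

Here $\gamma_T=O(d\ln T)$, so regret $\tilde O(R_T^*)$ requires $\tilde\Omega(\gamma_T^{q/2})$ bits in the worst case. Together with Theorem 5, this shows that for odd $1/\epsilon$, among problems with polynomially many deterministic policies, the space complexity of near-minimax regret is
$$\tilde\Theta\Big(\gamma_T^{\frac{1+\epsilon}{2\epsilon}}\Big).$$

For other $\epsilon$, let $\iota\in(0,1)$ be the fractional part of $q/2$. On the same class of problems, the memory needed for regret $\tilde O(\gamma_T^{\iota/q}R_T^*)$ lies between $\tilde\Omega(\gamma_T^{q/2-2\iota})$ and $\tilde O(\gamma_T^{q/2-\iota})$.

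Theorem 7 has two further consequences. First, at $T=\lceil d^{q/2}\rceil$ a near-minimax learner needs $\tilde\Omega(T)$ bits, even though $\gamma_T=\tilde O(T^{2/q})$. Second, consider any method whose state consists of polylogarithmically many GP posteriors or one-pass regression estimates, kept to logarithmic precision. It has $S=\tilde O(d^2)$ on these problems, so it loses a factor $\tilde\Omega(d^{1/4-1/q})$. This loss is polynomial for every $\epsilon<1/3$, whatever truncation or acquisition rule the method uses.

## 6 Conclusion

Heavy tails change the space complexity of contextual GP bandits from a fixed power of the information gain to a power that grows like $1/(2\epsilon)$. We proved a lower bound for every $\epsilon$ and gave an algorithm for every kernel and context distribution.

Three gaps remain. The bounds match up to logarithms only for odd $1/\epsilon$ and $\ln|\Pi|=\tilde O(1)$. Below the memory threshold, our upper and lower bounds on the regret ratio differ by a factor of two in the exponent. Finally, the algorithm is not known to be computationally efficient.

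## A Proofs of Lemmas and Theorem regarding Algorithms 1 and 2

### A.1 Proof of Lemma 3

Write $g_\perp=g-g_V$. We have $\|g_\perp\|_{L_2(\mu)}^2\le\|g\|_{\mathcal H}^2/T$ and $\|g_\perp\|_\infty\le\|g\|_{\mathcal H}$. Since $q\ge2$,
$$\|g_\perp\|_{L_q(\mu)}\le T^{-1/q}\|g\|_{\mathcal H},\qquad \|g_\perp\|_\mu\le\|g\|_{\mathcal H}. \tag{3}$$
In particular $|L(f_\perp)|\le1$, which settles the case $m_0=0$.

*Step 1: the weights.* For $g=\langle\theta,\varphi\rangle\in V$, put $|g|_r=\|\langle\theta,u\rangle\|_{L_r(\lambda)}$. By (1) and $r\ge2$, we have $|\theta|\le\sqrt m\,|g|_r$. Since $|\langle\theta,u\rangle|\le|\theta|$,
$$\|g\|_{L_q(\mu)}=\|\langle\theta,u\rangle\|_{L_q(\lambda)}\le|\theta|^{1-r/q}|g|_r^{r/q}\le D|g|_r .$$

The dual ball of a maximum of two norms is the convex hull of their dual balls. So on $V$ we can write $L=L_1+L_2$ with
$$|L_1(g)|\le T^{1/q}D|g|_r,\qquad |L_2(g)|\le\|g\|_{\mathcal H}.$$
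Let $c_L\le T^{1/q}D$ be the maximum of $L_1$ on $\{|g|_r=1\}$, attained at $\langle\theta,\varphi\rangle$. Put $w=\langle\theta,u\rangle^{r-1}$. As $r$ is even, the Lagrange condition gives
$$L_1(g)=c_L\,\mathbb E_\mu[F^{q-1}wg]\qquad(g\in V). \tag{4}$$
Because $p\le r/(r-1)$ and $|\theta|\le\sqrt m$,
$$\|w\|_{L_p(\lambda)}\le1,\qquad \|w\|_{L_2(\lambda)}^2\le m^{r/2-1}.$$
Moreover $w=\langle a,\psi\rangle$ for $a=\Gamma^{1/2}\theta^{\otimes(r-1)}$, and
$$|a|^2=\|w\|_{L_2(\lambda)}^2+|\theta|^{2r-2}/W\le2m^{r/2-1}. \tag{5}$$

*Step 2: the uncompressed estimate.* Note that $(q-1)p=q$ and $\mathbb E[|y_t|^p\mid x_t]\le2^p\le4$. Using Hölder's inequality for the second bound, every function $b$ on $\mathcal X$ satisfies
$$\mathbb E\big[|b(x_t)|\,|Y_t|^p\big]\le2^p\!\int|b|\,d\lambda,\qquad \big|\mathbb E_\mu[F^{q-1}bf_\perp]\big|\le T^{-1/q}\|b\|_{L_p(\lambda)}. \tag{6}$$
Let $Q=\frac1n\sum_tw(x_t)Y_t$. By (4) and (6),
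$$|c_L\mathbb EQ-L_1(f_V)|\le c_LT^{-1/q}.$$
Each $w(x_t)Y_t$ has $L_p$ norm at most 2, so Lemma 9 gives $\mathbb E|Q-\mathbb EQ|\le8n^{-1/q}$.

*Step 3: the compression error.* Define the estimate as $\hat L=c_L\hat Q$, where
$$\hat Q=\langle a,AZ_1\rangle+\langle Ga,Z_2\rangle+\frac1n\sum_{t:|Y_t|>\tau}w(x_t)Y_t .$$
Ignore the abort rule for now. With $z=\frac1n\sum_tY_t\mathbb 1_{\{|Y_t|\le\tau\}}\psi^\perp(x_t)$, we have
$$\hat Q-Q=\langle Ga,Gz\rangle-\langle a,z\rangle .$$
For a random sign vector $\sigma$, the product $\langle\sigma,a\rangle\langle\sigma,z\rangle$ has mean $\langle a,z\rangle$ and variance at most $2|a|^2|z|^2$. Since $G$ is independent of the data,
$$\mathbb E(\hat Q-Q)^2\le2|a|^2\,\mathbb E|z|^2/W. \tag{7}$$

By (2), $\int\psi\psi^\top d\lambda\preceq I$ and $|\psi|^2\le W$. The function $\psi^\perp$ is the residual of the least-squares regression of $\psi$ on $u$ under $\lambda$. Therefore
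$$\int\psi^\perp u^\top d\lambda=0,\qquad \int\psi^\perp\psi^{\perp\top}d\lambda\preceq I,\qquad \int|\psi^\perp|^2d\lambda\le W .$$

Fix a unit vector $e$ and let $b=\langle e,\psi^\perp\rangle$, so that $\|b\|_{L_2(\lambda)}\le1$. By the first identity, $f_V$ contributes nothing to $\mathbb E[Y_tb(x_t)]$. Hence (6) gives
$$|\mathbb E\langle e,z\rangle|\le T^{-1/q}+\tau^{-\epsilon}\,\mathbb E\big[|b(x_t)||Y_t|^p\big]\le T^{-1/q}+4\tau^{-\epsilon}\le5(W/n)^{1/q}.$$
Also by (6),
$$\mathbb E|z-\mathbb Ez|^2\le4\tau^{2-p}W/n=4(W/n)^{2/q}.$$
Thus $\mathbb E|z|^2\le29(W/n)^{2/q}$. Substituting this and (5) into (7), and using $W^{2/q}\le m$, we get
$$\mathbb E(\hat Q-Q)^2\le116\,n^{-2/q}.$$

Combining the three steps,
$$\mathbb E|\hat L-L(f)|\le20c_Ln^{-1/q}+|L_2(f_V)|+|L(f_\perp)|\le22D(T/n)^{1/q}.$$

*Step 4: storage.* By (6), the expected length of the list is at most $4n\tau^{-p}=4W$, and $\mathbb P\{|Y_t|>64n\}\le4/(64n)$. The algorithm therefore aborts with probability at most $1/8$.

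Otherwise it holds $O(W)$ inputs and $O(W)$ numbers. Since $m\le4T$, all summands and all coefficients with which they enter $\hat L$ are at most $T^C$ in absolute value. Rounding every summand and stored payoff to $O(\ln T)$ bits thus changes $\hat L$ by at most 1. By Markov's inequality, the error exceeds $200D(T/n)^{1/q}$ with probability at most $23/200<1/8$. Adding the abort probability proves the lemma. □

### A.2 Proof of Lemma 4

We use the following variable here and in Appendix C. For $0<|b|\le1/4$, let $\xi_b$ equal $b/|4b|^q$ with probability $|4b|^q$, and zero otherwise. Let $\xi_0=0$. Since $q\epsilon=p$,
$$\mathbb E\xi_b=b,\qquad \|\xi_b\|_p\le1/4,\qquad \mathbb P\{\xi_b\ne0\}=|4b|^q. \tag{8}$$

Take a learner with worst-case expected regret at most $T\Delta$. In each round, its seed and history determine a policy. Let $\hat\pi$ be the average of these $T$ policies. Contexts are independent of the past, so under any objective $f$ its expected regret is $T\,\mathbb E[\mathrm{gap}_f(\hat\pi)]$.

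Run this learner on the noiseless objective $h$ and define $\pi=\mathbb E\hat\pi$. Then $\mathrm{gap}_h(\pi)\le\Delta$.

Let $\|g\|_\pi\le1/8$. By (8), the payoffs $h(x)+\xi_{\pm g(x)}$ define two admissible instances with objectives $h\pm g$. Couple them with the noiseless run, using the same seed, contexts, and uniform variables for triggering $\xi$. The three runs coincide on an event $\mathcal E$ with
$$\mathbb P(\mathcal E^c)\le T\,\pi(|4g|^q)\le2^{-q}\le1/4 .$$
Gaps are nonnegative, so
$$\mathbb E\big[\mathbb 1_{\mathcal E}\big(\mathrm{gap}_{h+g}(\hat\pi)+\mathrm{gap}_{h-g}(\hat\pi)\big)\big]\le2\Delta .$$
Hence some policy $\pi^\circ$ has both gaps at most $3\Delta$. For every $\pi'$ it follows that
$$|\pi'(g)-\pi^\circ(g)|\le3\Delta+\pi^\circ(h)-\pi'(h)\le3\Delta+\mathrm{gap}_h(\pi').$$
Applying this also to $\pi$ gives $|\pi'(g)-\pi(g)|\le7\Delta+\mathrm{gap}_h(\pi')$. The lemma follows by homogeneity in $g$. □

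### A.3 Proof of Theorem 5

Apply Lemma 4 with $h=0$, and note that $\|f\|_\pi\le T^{1/q}$. This gives
$$\mathrm{gap}_f(\pi')\le112\,\Delta\,T^{1/q}\quad\text{for all }\pi'. \tag{9}$$
If $R_T^*=0$, then (9) holds for every $\Delta>0$ and every learner has zero regret. So assume $R_T^*>0$.

Every phase that starts has $2^j\le T$. Thus $\kappa_j\ge1$, and Lemmas 3 and 4 apply. There are at most $\log_2T$ phases with $\ell$ summaries each, which proves the memory bound.

*Step 1: estimation.* By (3), $\|g_V\|_{\pi_j}\le2\|g\|_{\pi_j}$. So every $L\in\mathcal L(\pi_j)$ has dual norm at most one. Conditionally on the earlier phases, Lemma 3 and Hoeffding's inequality give
$$\mathbb P\{|\tilde L-L(f)|>\kappa_j\}\le e^{-\ell/8}.$$
By the choice of $\ell$, with probability at least $1-1/T$ none of these failures occurs in any completed phase. We work on this event.

Then $f$ is feasible in step 4 of the algorithm, and $g=\hat f_j-f$ satisfies $|L(g)|\le2\kappa_j$ on $\mathcal L(\pi_j)$. If the second family is used, this gives $\|g_V\|_{\pi_j}\le8\kappa_j$, while (3) gives $\|g_\perp\|_{\pi_j}\le2$. For either family, the quantity $e_j(\pi'):=(\pi'-\pi_j)(g)$ therefore satisfies
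$$|e_j(\pi')|\le10\kappa_j\|\pi'-\pi_j\|_{\pi_j,*}\qquad(\pi'\in\Pi). \tag{10}$$

Write $\mathrm{gap}_j=\mathrm{gap}_{\hat f_j}$ and $\Delta_j=800\kappa_j\Delta$. Note that $\Delta_{j-1}\le2\Delta_j$. Lemma 4 and (10) yield
$$\mathrm{gap}_{j-1}(\pi_j)\le\Delta_j,\qquad |e_j(\pi')|\le0.7\Delta_j+0.1\,\mathrm{gap}_{j-1}(\pi'). \tag{11}$$
The second inequality extends to all policies by taking mixtures.

*Step 2: induction.* We claim that, for all policies,
$$|\mathrm{gap}_j-\mathrm{gap}_f|\le\tfrac12\mathrm{gap}_f+3\Delta_j . \tag{12}$$
For $j=0$ this follows from (9), since $\mathrm{gap}_0=0$ and $\kappa_0\ge T^{1/q}$.

Assume (12) for $j-1$. Then (11) gives $|e_j|\le0.15\,\mathrm{gap}_f+1.3\Delta_j$. By definition,
$$\mathrm{gap}_j(\pi')=\mathrm{gap}_f(\pi')-e_j(\pi')+\max_{\pi''}\{e_j(\pi'')-\mathrm{gap}_f(\pi'')\}.$$
The maximum is at most $1.3\Delta_j$. It is at least $-1.3\Delta_j$, by taking $\pi''$ optimal for $f$. This proves (12) for $j$.

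*Step 3: summation.* By (11) and (12),
$$\mathrm{gap}_f(\pi_j)\le2\,\mathrm{gap}_{j-1}(\pi_j)+6\Delta_{j-1}\le14\Delta_j .$$
A round $t$ in phase $j$ has $2^j\ge t/(2\ell)$. Using (9) on the failure event,
$$\mathbb E[\mathcal R_T]\le CD\Delta\sum_{t=1}^T(\ell T/t)^{1/q}+112\,\Delta T^{1/q}\le C'D\,\ell^{1/q}R_T^* . \qquad\square$$

## B Proof of Theorem 6

We keep the phases of Algorithm 2 and replace its estimation procedure. Let $E$ be the subspace of Lemma 11(ii), and set
$$\ell_0=\lceil32\ln T\rceil,\quad P=\lceil3m\ln T\rceil,\quad \ell=P\ell_0^2\lceil\log_2 2T\rceil,\quad s_i=10\cdot2^{-i/q}.$$

*The procedure.* Phase $j$ starts with $\mathcal K$ equal to the unit ball of $E$ and makes $P$ passes. In each pass, let $\bar f$ be the centroid of $\mathcal K$.

For each $i=0,\dots,j$, draw $\ell_02^{j-i}$ inputs from $\pi_j$, one at a time. Play each input $x$ for $\ell_0$ groups of $2^i$ rounds, and let $\hat y$ be the median of the group means. Payoffs are clipped to $[-T^4,T^4]$ and rounded to multiples of $1/T$. Call $x$ a *violation* if $|\hat y-\bar f(x)|>2s_i$.

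If the pass has a violation, record the first one together with the sign $\sigma$ of $\hat y-\bar f(x)$. At the end of the pass, intersect $\mathcal K$ with $\{g:\sigma(g(x)-\bar f(x))\ge0\}$.

Let $\hat f_j$ be the centroid used in the first pass without a violation, or zero if there is no such pass. Finally, play $\pi_j$ until the phase has lasted $\ell2^j$ rounds. The recorded violations and the data for the current input occupy $\tilde O(m)$ bits.

*Analysis.* A completed phase has $m2^j\le T$, so $\|f-f_E\|_\infty\le2^{-j/q}$. By Lemma 9, an unrounded group mean is within $8\cdot2^{-i/q}$ of $f(x)$ with probability at least $3/4$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/T$, the following hold in all completed phases:

- No payoff is clipped, and every estimate satisfies $|\hat y-f_E(x)|\le s_i$.
- Whenever the set $\{|\bar f-f_E|>3s_i\}$ has $\pi_j$-probability above $2^{i-j}$, the pass draws a point of it at level $i$.

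On this event, a violation implies $\sigma(f_E(x)-\bar f(x))>s_i>2/T$. Hence $\mathcal K$ always contains the ball in $E$ of radius $1/T$ about $(1-1/T)f_E$. This ball has relative volume at least $T^{-m}$. By Lemma 10, fewer than $P$ cuts occur, so some pass has no violation.

In that pass, $\pi_j\{|\bar f-f_E|>3s_i\}\le2^{i-j}$ for every $i$. Since $|\bar f-f_E|\le2\le3s_0$,
$$\|\hat f_j-f_E\|_{L_q(\pi_j)}^q\le(3s_j)^q+\sum_{i=1}^j(3s_{i-1})^q2^{i-j}=30^q(1+2j)2^{-j}.$$
Thus $\|\hat f_j-f\|_{\pi_j}\le\kappa_j$ with $\kappa_j:=C(T\ln T/2^j)^{1/q}$. We use this $\kappa_j$ when choosing $\pi_j$, and then (10) holds.

Given the earlier phases, every input in phase $j$ has marginal law $\pi_j$. The rest of Appendix A.3 therefore applies and gives
$$\mathbb E[\mathcal R_T]\le C(\ell\ln T)^{1/q}R_T^*=\tilde O(m^{1/q})R_T^* . \qquad\square$$

## C Proof of Theorem 7

*Step 1: the problem.* Set
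$$K=\Big\lfloor\sqrt{d^{q/2}/(100S)}\Big\rfloor\ge1,\qquad N=100KS,\qquad \beta=\sqrt{3q\ln d/d},\qquad J=\lceil q\ln d\rceil .$$
Then $NK\le d^{q/2}$. Take $d_0$ large enough that $\beta\le1/2$ and $J\ge2$.

There are unit vectors $a_1,\dots,a_N\in\mathbb R^d$ with $|\langle a_i,a_j\rangle|\le\beta$ for $i\ne j$. Indeed, independent normalized sign vectors violate this with probability at most $N^2e^{-d\beta^2/2}<1$.

Let $\mathcal X=\{a_i\}_i\cup\{\beta a_i\}_i$. Each singleton context $\{a_i\}$ has probability $1/(2N)$. The *decision context* $\{\beta a_1,\dots,\beta a_N\}$ has probability $1/2$. Thus $|\Pi|=N$.

*Step 2: unrestricted memory.* For each $i$, the variables $2Ny_s\mathbb 1_{\{C_s=\{a_i\}\}}$ are i.i.d. over $s$. They have mean $f(a_i)$ and $L_p$ norm at most $2(2N)^{1/q}$.

In round $t$, estimate each $f(a_i)$ by the median of $\lceil16\ln T\rceil$ group means of the past variables. By Lemma 9 and Hoeffding's inequality, all $N\le T$ errors are at most $C(N\ln T/t)^{1/q}$ with probability at least $1-1/T$. In rounds too early to form the groups, the estimate zero satisfies this bound.

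Since $f(\beta a_i)=\beta f(a_i)$, playing greedily gives
$$R_T^*\le C\beta T\,(N\ln T/T)^{1/q}. \tag{13}$$

*Step 3: the instances.* Let
$$\rho=NK/T\le1,\qquad \alpha=\rho^{1/q}/(4J),\qquad f_j=\alpha\langle a_j,\cdot\rangle .$$
Consider a variable that equals $\pm\frac14\rho^{-1/p}$ with probability $\rho$ and zero otherwise. We call a nonzero value a *spike*. The variable is *fair* if its sign has mean zero, and *biased* if its sign has mean $1/J$. Its $L_p$ norm is $1/4$, and the biased version has mean $\alpha$.

In instance $j$, the payoff is:

- at $a_j$, a biased variable;
- at $a_i$ with $i\ne j$, a fair variable plus an independent $\xi_{f_j(a_i)}$;
- at $\beta a_i$, the variable $\xi_{f_j(\beta a_i)}$.

By (8), each payoff has mean $f_j(x)$ and $L_p$ norm at most $1/2$. So both assumptions hold.

Divide time into at most $K$ blocks of length at most $\lceil T/K\rceil\le2T/K$. We define auxiliary processes. Under $P_0$, every $a_i$ pays a fair variable and every $\beta a_i$ pays zero. The process $P_j$ is the same, except that the first $J$ spikes at $a_j$ in each block have biased signs.

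Instance $j$ can be coupled to agree with $P_j$ unless one of two events occurs.

- Some $\xi$ is nonzero. Since $|f_j(x)|\le\beta\alpha$ for $x\ne a_j$, this has probability at most
$$T(4\beta\alpha)^q=NK(\beta/J)^q\le\big(3/(q\ln d)\big)^{q/2}.$$
- Some block has more than $J$ spikes at $a_j$. The number in a block is binomial with mean at most one, so this has probability at most $K/(J+1)!\le d^{q/2}2^{-J}$.

For $d_0$ large, the coupling fails with probability at most $0.1$.

*Step 4: information in one block.* Fix the learner's seed. Under $P_0$ and $P_j$, the contexts and payoffs do not depend on the learner's choices, and the blocks are independent.

Consider a block, or an initial part of one, and fix the state at its start. The state $M$ at its end is a function of the block's data. The likelihood ratio of these data under $P_j$ relative to $P_0$ is
$$\Lambda_j=\prod(1+\sigma/J)\in[1/4,3],$$
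where $\sigma$ runs over the signs of the first at most $J$ spikes at $a_j$.

Under $P_0$, condition on the contexts and the times of the spikes. The $\Lambda_j$ are then independent with mean one. By Hoeffding's lemma, for every $v\in\mathbb R^N$,
$$\mathbb E_0\exp\Big(\sum_jv_j(\Lambda_j-1)\Big)\le e^{|v|^2}.$$

For a state $s$ with $P_0(M=s)>0$, define
$$\delta_j(s)=\mathbb E_0[\Lambda_j-1\mid M=s]=\frac{P_j(M=s)}{P_0(M=s)}-1 .$$
Jensen's inequality gives $P_0(M=s)\,e^{\langle v,\delta(s)\rangle}\le e^{|v|^2}$. Choosing $v=\delta(s)/2$ yields
$$|\delta(s)|^2\le4\ln\frac1{P_0(M=s)} .$$
For $x\ge-3/4$ we have $-\ln(1+x)\le-x+4x^2$. Also $\mathbb E_0\delta_j(M)=0$. Since $M$ has entropy at most $S\ln2$,
$$\sum_j\mathrm{KL}(P_0^M\,\|\,P_j^M)\le4\,\mathbb E_0|\delta(M)|^2\le16S\ln2\le12S. \tag{14}$$

*Step 5: regret.* Fix $t$ and cut the blocks off after round $t-1$. Apply the chain rule to the states at the ends of the blocks, using (14) for each starting state. By data processing,
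$$\frac1N\sum_j\mathrm{KL}\big(P_0^{M_{t-1}}\,\|\,P_j^{M_{t-1}}\big)\le\frac{12KS}{N}=0.12 .$$

Let $I_t$ be the index that the learner would choose if $C_t$ were the decision context. It is a function of $M_{t-1}$. By Pinsker's and Jensen's inequalities,
$$\frac1N\sum_jP_j(I_t=j)\le\frac1N+\sqrt{0.06}<0.26 .$$
Now average over the seed and add the coupling error. In a uniformly random instance $j$, we obtain $I_t\ne j$ with probability at least $1/2$.

Independently of this, the decision context occurs with probability $1/2$. A wrong choice there costs at least $\beta\alpha(1-\beta)\ge\beta\alpha/2$. Therefore some instance has
$$\mathbb E[\mathcal R_T]\ge\frac{T\beta\alpha}{8}=\frac{\beta T}{32J}\Big(\frac{NK}{T}\Big)^{1/q}.$$
Compare this with (13), and use $J\le C\ln T$, $1/q\le1/2$, and $K\ge\frac1{20}\sqrt{d^{q/2}/S}$. The theorem follows. □

## D Technical Lemmas

**Lemma 8 (Lewis [13]).** *Let $q\ge2$. Every $m_0$-dimensional subspace of $L_q(\mu)$ has a basis $\varphi$ such that $F=|\varphi|$ satisfies $\int F^qd\mu=1$ and $\int F^{q-2}\varphi\varphi^\top d\mu=I/m_0$.*

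**Lemma 9 (von Bahr and Esseen [3]).** *If $X_1,\dots,X_n$ are independent with mean zero and $p\in[1,2]$, then $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$.*

**Lemma 10 (Grünbaum [10]).** *A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

The last lemma follows from the standard greedy argument for information gain [21].

**Lemma 11.** *Suppose that Assumption 1 holds.*

*(i) For every $\mu$, the operator $\Sigma=\mathbb E_\mu[\phi\otimes\phi]$ has at most $m$ eigenvalues above $1/T$.*

*(ii) There is a subspace $E\subset\mathcal H$ of dimension at most $m$, independent of $f$, such that the projection $f_E$ satisfies $\|f-f_E\|_\infty\le\sqrt{m/T}$.*

*Proof.* Let $\Xi_t=I+\sum_{s\le t}\phi(x_s)\otimes\phi(x_s)$ and $\sigma_t^2(x)=\langle\phi(x),\Xi_t^{-1}\phi(x)\rangle\le1$. Choose each $x_t$ to maximize $\sigma_{t-1}$. Then
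$$T\max_x\sigma_T^2(x)\le\sum_t\sigma_{t-1}^2(x_t)\le2\sum_t\ln\big(1+\sigma_{t-1}^2(x_t)\big)=2\ln\det\Xi_T\le4\gamma_T .$$

For (i), monotonicity and concavity of $\ln\det$ give
$$\ln\det(I+T\Sigma)\le\ln\det\Xi_T+T\,\mathrm{tr}(\Xi_T^{-1}\Sigma)\le6\gamma_T .$$
Each eigenvalue above $1/T$ contributes at least $\ln2$ to the left side, and $6/\ln2<9$.

For (ii), let $E$ be spanned by the eigenvectors of $\Xi_T$ with eigenvalue above 2. Then $\dim E\le2\gamma_T/\ln2\le m$. The squared distance from $\phi(x)$ to $E$ is at most $2\sigma_T^2(x)\le8\gamma_T/T\le m/T$, and the Cauchy–Schwarz inequality completes the proof. □
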